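# Integrability of Lagrange Multipliers for Linear Delay Systems Is Neither Borel nor Arithmetical

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear delay systems with function space end condition and controls in a cube, local attainability yields a Lagrange multiplier in $(W^{1,\infty})^*$. We ask when it can be chosen as a function. For one planar system with quadratic cost, the smooth, locally attainable targets admitting an integrable multiplier form a complete analytic set. For rational data, linear cost and variable dimension, the question is at least as hard as truth in first order arithmetic, and the existence of a bounded multiplier is undecidable.

## 1. Introduction

This paper gives lower bounds for the complexity of any criterion telling whether the multiplier of a function space end condition can be chosen as a function. Section 3 treats one planar delay system with a varying smooth target. Section 4 treats systems described by finitely many rational numbers.

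Maximum principles for such end conditions were studied by Banks and Kent [3]. Colonius [6] used penalty functions to obtain a multiplier in $(W^{1,\infty})^*$, assuming a closed attainable subspace and local attainability. He represented it by a bounded function under the further condition [6, (4.20)], which keeps the optimal control uniformly away from the boundary during the last delay interval. An example showed that this condition cannot simply be dropped.

Later work on regular multipliers for hereditary systems includes [7, 8] and Angell and Kirsch [1]. For ordinary systems, Hager [12] gave sufficient conditions for regularity, while Dmitruk and Osmolovskii [10] and Becerril and Cortez [4] treat mixed constraints with singular multipliers. Abstract nonexistence results are due to Kurcyusz [14].

One would like to replace [6, (4.20)] by a condition that is necessary and sufficient for the problem at hand. We prove that there are strong obstructions, even when all other hypotheses of [6, Theorem 4.3] hold:

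(i) For a fixed planar system with fixed quadratic cost, no Borel condition on the $C^\infty$ target is equivalent to the existence of an integrable multiplier. Nor is any Borel condition on the sequence of quadratic penalty multipliers. By contrast, the existence of an $L_p$ multiplier is an $F_\sigma$ condition for each $p>1$.

(ii) For rational data of variable dimension, no condition expressible in first order arithmetic is equivalent to the existence of an integrable multiplier. No algorithm decides whether a bounded multiplier exists. Both statements hold even if an optimal step control is supplied.

We know of no earlier result placing the existence of multipliers outside the Borel or the arithmetical hierarchy. Decidability of reachability for linear systems with restricted inputs is studied in [9, 11].

Several devices are borrowed. The coding of trees in section 3 follows the Kleene–Brouwer ordering [13]. Trajectories that zigzag out of a corner appear in Bettiol, Bressan and Vinter [5], and infinite sequences of boundary contacts in Robbins [17]. The evaluation of quantifiers by nested accumulations of switching times is due to Asarin and Maler [2]. Their vector fields are discontinuous, whereas here the switching has to be enforced by convex constraints with constant coefficients.

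## 2. Notation

Let $h>0$, $T:=[0,2h]$, $T_0:=[0,h]$, $T_1:=[h,2h]$, and $x_t(s):=x(t+s)$ for $s\in[-h,0]$. We write $\mathbf 1:=(1,\dots,1)$ and $e_i$ for the unit vectors. Inequalities between vectors are componentwise. We consider the following special case of [6, Problem 2].

*Problem 1:* Minimize $F(u):=\int_T f(x(t))\,dt$ subject to

$$\dot x(t)=A_0x(t)+A_1x(t-h)+u(t),\qquad x_0=\varphi_0, \tag{2.1}$$

$$x_{2h}=\varphi,\qquad u\in\mathcal U:=\{u\in L_\infty(T,\mathbb R^n): u(t)\in[-1,1]^n\text{ a.e.}\}, \tag{2.2}$$

where $f$ is convex and continuously differentiable.

Let $x(u)$ be the solution of (2.1), and let $z(\nu)$ be the solution with control $\nu$ and zero initial function. The map $\nu\mapsto z(\nu)_{2h}$ takes $L_\infty$ onto $W^{1,\infty}:=W^{1,\infty}([-h,0],\mathbb R^n)$. Thus the attainable subspace is closed. Also, $F$ is weakly\* continuous on $\mathcal U$.

The optimal value is denoted by $V(\varphi)$. The target $\varphi$ is *locally attainable* if it is an interior point of $\{x(u)_{2h}:u\in\mathcal U\}$ in $W^{1,\infty}$. By the open mapping theorem, this holds if $\varphi$ is attained by a control with values in a compact subset of $(-1,1)^n$.

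A *multiplier* is a functional $l\in(W^{1,\infty})^*$ with

$$F(u)+\langle l,x(u)_{2h}-\varphi\rangle\ge V(\varphi)\qquad\text{for all }u\in\mathcal U. \tag{2.3}$$

For locally attainable $\varphi$ a multiplier exists, and the coefficient of the cost in a nontrivial multiplier rule cannot vanish [6, Theorem 3.3]. We say that $l$ is *of class* $L_p$ if

$$\langle l,\phi\rangle=l_1\cdot\phi(-h)+\int_{-h}^0 l_2\cdot\dot\phi\,dt\qquad\text{with } l_1\in\mathbb R^n,\ l_2\in L_p .$$

For $p=1$ we call $l$ *integrable*.

Let $u^0$ be feasible and $x^0=x(u^0)$. An *adjoint function* is a function $\psi\in L_1(T,\mathbb R^n)$, absolutely continuous on $T_0$, such that almost everywhere

$$\dot\psi(t)=-\nabla f(x^0(t))-A_0^*\psi(t)-A_1^*\psi(t+h),\qquad t\in T_0, \tag{2.4}$$

$$\psi_i\ge0\ \text{ where }u_i^0=-1,\qquad \psi_i\le 0\ \text{ where }u^0_i=1,\qquad\psi_i=0\ \text{ elsewhere on }T. \tag{2.5}$$

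These are the conditions of [6, Theorem 4.3] with $l_0=-1$.

**Lemma 2.1.** *Let $u^0$ be optimal and $1\le p\le\infty$. A multiplier of class $L_p$ exists iff an adjoint function in $L_p$ exists.*

*Proof.* For $\psi\in L_p$ satisfying (2.4), define $l$ by

$$\langle l,z_{2h}\rangle:=\psi(h-)\cdot z(h)+\int_{T_1}\big[\psi\cdot(\dot z-A_0z)-\nabla f(x^0)\cdot z\big]dt .$$

Variation of constants expresses $z|T_1$ through $z(h)$ and $\dot z-A_0z$. Hence the functionals so obtained are exactly those of class $L_p$. Integration by parts on $T_0$ gives

$$DF(u^0)\nu+\langle l,z(\nu)_{2h}\rangle=\int_T\psi\cdot\nu\,dt . \tag{2.6}$$

By convexity, (2.3) holds iff the left side is nonnegative on $\mathcal U-u^0$. For the right side this means (2.5). □

## 3. A Planar Delay System with Smooth Targets

We first compute the adjoint functions for a family of targets, and then use this family to encode trees.

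Fix $g,\chi\in C^\infty[0,4]$ with the following properties:

- $-1\le g\le0$, $g(4)=0$, and $g=-1$ exactly on $[1,3]$;
- $\chi\ge0$, $\chi$ vanishes outside $[2,3]$, and $\int\chi\,dt=1$.

*Problem 2:* Problem 1 with $n=2$, $h=4$ and

$$A_0=0,\qquad A_1=\begin{pmatrix}1&-2\\-2&1\end{pmatrix},\qquad f(x)=\tfrac12|x|^2,\qquad \varphi_0(t-4)=(g(t)-\dot\chi(t))\mathbf 1 .$$

Only the target varies. The locally attainable smooth targets form an open subset $\mathcal O$ of the Polish space $C^\infty([-4,0],\mathbb R^2)$. Each has a unique optimal control, by weak\* compactness and strict convexity. Put

$$\mathcal M_p:=\{\varphi\in\mathcal O:\text{ a multiplier of class }L_p\text{ exists}\}.$$

Let $\mathcal W$ be the set of smooth maps $w:[0,4]\to[0,1]^2$ whose zero sets $E_i:=\{w_i=0\}$ satisfy

$$[3/2,7/4]\subset E_1\subset[1,2],\qquad [7/4,2]\subset E_2\subset[1,2].$$

For $w\in\mathcal W$ and $t\in(0,4)$ define

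$$u^w(t):=g(t)\mathbf 1,\qquad u^w(t+4):=w(t)-\mathbf 1 .$$

Since $A_1\mathbf 1=-\mathbf 1$, the trajectory equals $\chi\mathbf 1$ on $T_0$. Its final state is

$$\varphi^w(t-4)=\int_0^t(w-\mathbf 1-\chi\mathbf 1)\,ds,\qquad t\in[0,4]. \tag{3.1}$$

**Lemma 3.1.** *For $w\in\mathcal W$ the target $\varphi^w$ lies in $\mathcal O$, and $u^w$ is its optimal control.*

*Proof.* Let $\theta(t):=\min(t,28-7t)$. Put $z:=\theta\mathbf 1$ on $T_0$ and $z:=0$ on $T_1$. Then $z=z(\nu)$ with $\nu(t)=\dot\theta(t)\mathbf 1$ and $\nu(t+4)=\theta(t)\mathbf 1$. For small $\varepsilon>0$, the control $u^w+\varepsilon\nu$ takes values in a compact subset of $(-1,1)^2$ and attains $\varphi^w$. Thus $\varphi^w\in\mathcal O$.

Now let $u$ be any feasible control, $\nu:=u-u^w$ and $z:=z(\nu)$. Since $z=0$ on $T_1$, we have $\nu(t+4)=-A_1z(t)$. Hence

$$-z_1+2z_2\ge0\ \text{ on }[3/2,7/4],\qquad 2z_1-z_2\ge0\ \text{ on }[7/4,2].$$

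Addition gives $\mathbf 1\cdot z(7/4)\ge0$. On $[1,3]$ we have $\dot z=\nu\ge0$, so $\mathbf 1\cdot z\ge0$ on $[2,3]$. Therefore $F(u)-F(u^w)\ge\int_2^3\chi\,\mathbf 1\cdot z\,dt\ge0$. □

**Lemma 3.2.** *For $w\in\mathcal W$, we have $\varphi^w\in\mathcal M_1$ iff there is $\tau\in[1,2)$ such that*

$$E_1\cap(\tau,\tau+\delta)\ \text{ and }\ E_2\cap(\tau,\tau+\delta)\ \text{ have positive measure for every }\delta>0 . \tag{3.2}$$

*Proof.* Write $\rho(t):=\psi(t+4)$. Condition (2.5) says that $\psi=0$ on $[0,1]\cup[3,4]$, that $\psi\ge0$ on $[1,3]$, and that $\rho_i$ is nonnegative and vanishes off $E_i$. On $[2,3]$, equation (2.4) reads $\dot\psi=-\chi\mathbf 1$. Thus an adjoint function exists iff there is such a $\rho\in L_1$ with

$$\dot\psi=\rho_1(-1,2)+\rho_2(2,-1),\quad \psi\ge0\ \text{ on }[1,2],\qquad\psi(1)=0,\quad\psi(2)=\mathbf 1 . \tag{3.3}$$

Suppose (3.3) holds, and let $\tau$ be the last zero of $\psi$ in $[1,2]$. If $E_2\cap(\tau,\tau+\delta)$ were null for a small $\delta$, then $\psi$ would be a multiple of $(-1,2)$ on this interval. Since $\psi\ge0$, it would vanish there, contrary to the choice of $\tau$. The same argument applies to $E_1$. This proves (3.2).

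Conversely, assume (3.2). Choose $2=\tau_0>\tau_1>\cdots\to\tau$ such that $(\tau_{k+1},\tau_k)$ meets $E_1$ in positive measure for even $k$, and $E_2$ for odd $k$. On this interval use only $\rho_1$ for even $k$ and only $\rho_2$ for odd $k$. Give it integral $1/2$ for $k=0$ and $3\cdot2^{-k-1}$ for $k\ge1$. Put $\rho=0$ elsewhere.

Then $\rho\in L_1$, and the solution with $\psi(2)=\mathbf 1$ satisfies

$$\psi(\tau_k)=3\cdot2^{-k}e_1\quad(k\text{ odd}),\qquad \psi(\tau_k)=3\cdot2^{-k}e_2\quad(k\ge2\text{ even}).$$

It moves along the segments joining successive points $\psi(\tau_k)$ and vanishes on $[1,\tau]$. Hence (3.3) holds. □

A *tree* is a nonempty set of finite sequences of natural numbers that is closed under initial segments. The trees form a compact subset of $\{0,1\}^{\mathbb N^{<\mathbb N}}$. Those with an infinite branch form a *complete analytic* set [13, Theorem 27.1]. This means that the set is analytic, and every analytic subset of a zero-dimensional Polish space is a continuous preimage of it. Such a set is not Borel.

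We can now prove the first main result.

**Theorem 3.1.** *For Problem 2 the following holds.*

(i) *For $1<p\le\infty$, the set $\mathcal M_p$ is $F_\sigma$ in $\mathcal O$.*

(ii) *The set $\mathcal M_1$ is complete analytic. In particular, it is not Borel.*

*Proof.* The function $V$ is convex and bounded on the attainable set, hence continuous on $\mathcal O$. Therefore (2.3) passes to the limit when the targets converge in $\mathcal O$ and the pairs $(l_1,l_2)$ converge weakly in $\mathbb R^2\times L_p$ (weakly\* for $p=\infty$).

For $p>1$, compactness of balls shows that the targets having a multiplier of norm at most $k$ in $\mathbb R^2\times L_p$ form a closed set. This proves (i). For $p=1$, the set $\mathcal M_1$ is the projection of a closed subset of $\mathcal O\times\mathbb R^2\times L_1$. Hence it is analytic.

For completeness we attach intervals to all finite sequences $s$. Start with $J_\emptyset:=[1,2)$. Partition $J_s=[a,a+L)$ into the intervals

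$$J_{s^\frown k}:=\big[a+\tfrac L2(1-2^{-k}),\ a+\tfrac L2(1-2^{-k-1})\big),\qquad k=0,1,\dots,$$

and the two *markers*

$$M_s^1:=[a+L/2,\ a+3L/4),\qquad M_s^2:=[a+3L/4,\ a+L).$$

The markers are pairwise disjoint and cover $[1,2]$ up to a null set.

Enumerate them by $j=1,2,\dots$. For the $j$-th marker $M$ choose a smooth $\beta_M\ge0$, positive exactly on the interior of $M$, with $C^j$-norm at most $2^{-j}$. Choose a smooth $\beta_0:[0,4]\to[0,1]$ vanishing exactly on $[1,2]$. For a tree $\mathcal T$ put

$$w_i^{\mathcal T}:=\beta_0+\sum_{M\notin\{M_s^i\,:\,s\in\mathcal T\}}\beta_M,\qquad i=1,2.$$

Then $w^{\mathcal T}\in\mathcal W$, and $E_i=\bigcup_{s\in\mathcal T}M_s^i$ up to a null set. The series converges in $C^\infty$, uniformly in $\mathcal T$. Thus the target $\varphi^{\mathcal T}$ given by (3.1) depends continuously on $\mathcal T$.

Consider $\tau\in[1,2)$. If $\tau$ lies in a marker, so does a right neighborhood of $\tau$, and (3.2) fails. Otherwise there is an infinite sequence $\omega$ with $\tau\in J_{\omega|k}$ for all $k$, and there are two cases.

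- Some $\omega|k$ is not in $\mathcal T$. Then $J_{\omega|k}$ contains a right neighborhood of $\tau$ and meets no marker belonging to $\mathcal T$. Again (3.2) fails.
- The sequence $\omega$ is a branch of $\mathcal T$. Then $M^1_{\omega|k}$ and $M^2_{\omega|k}$ lie to the right of $\tau$ and shrink to $\tau$. So (3.2) holds.

Every infinite sequence $\omega$ arises from some $\tau$, because the closure of $J_{s^\frown k}$ lies in $J_s$. By Lemma 3.2, $\varphi^{\mathcal T}\in\mathcal M_1$ iff $\mathcal T$ has an infinite branch. This proves (ii). □

We turn to the penalty method. For this convex problem the localizing terms used in [6] are unnecessary. Let $H:=W^{1,2}([-4,0],\mathbb R^2)$. For $K=1,2,\dots$ let $u^K$ minimize $F(u)+\frac K2\|x(u)_{2h}-\varphi\|_H^2$ on $\mathcal U$, and put

$$l^K(\varphi):=K\big(x(u^K)_{2h}-\varphi\big).$$

**Corollary 3.1.** *For Problem 2 there is no Borel set $\mathcal B\subset H^{\mathbb N}$ such that $\mathcal M_1=\{\varphi\in\mathcal O:(l^K(\varphi))_K\in\mathcal B\}$.*

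*Proof.* The function $V$, set equal to $+\infty$ at unattainable targets, is convex and lower semicontinuous on $H$. The point $x(u^K)_{2h}$ is the proximal point of $V/K$ at $\varphi$. It depends continuously on $\varphi$ by [16]. Hence the set on the right is Borel. □

**Remark 3.1.** Theorem 3.1 implies that some smooth target has an integrable multiplier but no multiplier of class $L_p$ for any $p>1$.

**Remark 3.2.** Every Borel set of trees without infinite branches has ranks bounded by a countable ordinal [13, Theorem 31.2]. Hence every Borel *necessary* condition for integrability is satisfied by $\varphi^{\mathcal T}$ for all such trees of sufficiently high rank, although none of these targets has an integrable multiplier. Criterion (3.2) escapes this conclusion because it quantifies over uncountably many instants.

## 4. Linear Delay Systems with Rational Data

The targets of section 3 carry infinitely much information. We now use only finitely many rational numbers. First we realize a polyhedral differential inclusion as an adjoint system. Then we construct an inclusion that evaluates a given sentence.

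Let $I_0,I_1$ be disjoint finite sets with $I_1\neq\emptyset$, and let

$$P=\operatorname{conv}\{(a_i,a_i'):i\in I_1\}+\operatorname{cone}\{(a_i,a_i'):i\in I_0\}\subset\mathbb R^N\times\mathbb R^N . \tag{4.1}$$

All generators are rational, and those with $i\in I_0$ are distinct vectors of the form $(0,-e_j)$.

A *path with defect at most* $\eta$ is an absolutely continuous function $\xi:[0,1]\to\mathbb R^N$ such that

$$\xi(0)=0,\qquad\xi\ge0,\qquad(\xi,\dot\xi+\zeta)\in P\ \text{ a.e.}$$

for some $\zeta$ with $\|\zeta\|_{L_1}\le\eta$. The path is *exact* if one can take $\zeta=0$.

Put $\vartheta_i:=1$ for $i\in I_1$ and $\vartheta_i:=0$ for $i\in I_0$.

*Problem 3:* Problem 1 with $h=3$, $\varphi_0=0$, state $x=(\alpha,\beta,\gamma,y)\in\mathbb R\times\mathbb R^N\times\mathbb R^N\times\mathbb R^{I_0\cup I_1}$, integrand $f=-\alpha$, and

$$\dot\alpha=u_\alpha,\qquad\dot\beta=u_\beta,\qquad\dot\gamma=-\beta+u_\gamma,$$

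$$\dot y_i=\vartheta_i\alpha(t-3)+a_i\cdot\beta(t-3)-a_i'\cdot\gamma(t-3)+u_{y_i}.$$

The target is the final state produced by the following control $u^0$, which vanishes on the intervals not listed.

| components | $(0,1)$ | $(1,2)$ | $(2,3)$ | $(4,5)$ |
|---|---|---|---|---|
| $u^0_\alpha,\ u^0_\beta$ | $1$ | $0$ | $-1$ | $0$ |
| $u^0_\gamma$ | $0$ | $-1$ | $-1$ | $0$ |
| $u^0_y$ | $0$ | $0$ | $0$ | $-1$ |

This target is piecewise polynomial, with rational coefficients and integer breakpoints.

**Lemma 4.1.** *For Problem 3 the following holds.*

(i) *The target is locally attainable.*

(ii) *For $p\in\{1,\infty\}$, the control $u^0$ has an adjoint function in $L_p$ iff there is an exact path with $\dot\xi\in L_p$.*

(iii) *If there are paths with arbitrarily small defect, then $u^0$ is optimal.*

*Proof.* ad (i): Let $\theta_1:=\min(t,1,3-t)$ and $\theta_2:=\min(2t,3-t)$. For a constant $C\ge1$ put

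$$z:=(-C\theta_1,\,-\theta_1\mathbf 1,\,-2\theta_2\mathbf 1,\,0)\ \text{ on }T_0,\qquad z:=0\ \text{ on }T_1 .$$

Let $\nu$ be the control with $z=z(\nu)$. The components of $\nu_\alpha,\nu_\beta$ are at most $-1$ on $(0,1)$ and at least $1$ on $(2,3)$. On $(1,3)$ we have $\nu_\gamma=(2-\theta_1)\mathbf 1\ge\mathbf 1$. For $t\in(1,2)$,

$$\nu_{y_i}(t+3)=\vartheta_iC+a_i\cdot\mathbf 1-2\theta_2(t)\,a_i'\cdot\mathbf 1 .$$

For $i\in I_0$ this equals $2\theta_2(t)\ge2$. For $i\in I_1$ it is at least $1$ if $C$ is large. So for small $\varepsilon>0$, the control $u^0+\varepsilon\nu$ attains the target and takes values in a compact subset of the open cube.

ad (ii): With $\rho(t):=\psi_y(t+3)$, equation (2.4) reads

$$\dot\psi_\alpha=1-\sum\vartheta_i\rho_i,\qquad\dot\psi_\beta=\psi_\gamma-\sum\rho_ia_i,\qquad\dot\psi_\gamma=\sum\rho_ia_i',\qquad\dot\psi_y=0 . \tag{4.2}$$

Condition (2.5) gives $\psi_\gamma(1)=0$. On $(1,2)$ it gives $\psi_\alpha=0$, $\psi_\beta=0$, $\psi_\gamma\ge0$ and $\rho\ge0$. Thus $\xi(t):=\psi_\gamma(1+t)$ is an exact path, and $\dot\xi\in L_p$ if $\psi\in L_p$.

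Conversely, let $\xi$ be an exact path. Choose measurable weights $\rho(1+t)\ge0$ representing $(\xi(t),\dot\xi(t))$ according to (4.1), and put $\rho=0$ off $(1,2)$. The weights with $i\in I_1$ are bounded. The others differ from components of $-\dot\xi$ by bounded functions. Hence $\rho\in L_p$ if $\dot\xi\in L_p$. Define

$$(\psi_\alpha,\psi_\beta,\psi_\gamma)(t):=\begin{cases}(t-1,\ 0,\ 0),&t\in[0,1],\\ (0,\ 0,\ \xi(t-1)),&t\in[1,2],\\ (t-2,\ (t-2)\xi(1),\ \xi(1)),&t\in[2,3].\end{cases}$$

Put $\psi_y(t+3):=\rho(t)$, and let all remaining values be zero. Then (4.2) and (2.5) hold.

ad (iii): Apply the last construction to a path with defect at most $\eta$, with weights representing $(\xi,\dot\xi+\zeta)$. Then (2.5) holds, and (2.4) holds up to an error of $L_1$-norm at most $\eta$. For feasible $u$, the function $z:=z(u-u^0)$ vanishes on $T_1$. The computation leading to (2.6) therefore gives $F(u)-F(u^0)\ge-\eta\|z\|_\infty$. Let $\eta\to0$. □

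The next lemma provides a clock: a system of convex constraints that forces infinitely many switchings. Subscripts are read modulo $3$.

**Lemma 4.2.** *On an interval of length $2\ell$ consider*

$$s_i\ge0,\qquad\dot s_i=v_i,\qquad\dot v_i=b_{i-2}-6b_{i-1}+8b_i\qquad(i=0,1,2), \tag{4.3}$$

*where $b\ge0$ and $b_0+b_1+b_2=1$, with initial values*

$$(s_0,v_0)=(4\ell^2,-8\ell),\qquad(s_1,v_1)=(2\ell^2,2\ell),\qquad(s_2,v_2)=(0,0). \tag{4.4}$$

*Divide the interval into consecutive phases $m=0,1,\dots$ of lengths $2^{-m}\ell$. There is exactly one solution, and it has $b_m=1$ a.e. on phase $m$. At the start of phase $m$, its state is (4.4) with $\ell$ replaced by $2^{-m}\ell$ and the subscripts raised by $m$.*

*Proof.* Let the interval start at $0$. We have $\dot v_0\le8$, with equality only if $b_0=1$. Moreover,

$$0\le s_0(\ell)=-\int_0^\ell(\ell-t)(8-\dot v_0(t))\,dt .$$

Hence $b_0=1$ a.e. on phase $0$. There

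$$s_0=4(\ell-t)^2,\qquad s_1=2\ell^2+2\ell t-3t^2,\qquad s_2=t^2/2,$$

and these functions are nonnegative. At $t=\ell$ we obtain

$$(s_1,v_1)=(\ell^2,-4\ell),\qquad(s_2,v_2)=(\ell^2/2,\ell),\qquad(s_0,v_0)=(0,0).$$

Induction gives the assertion. The state tends to zero at the right end of the interval. □

We call $m \bmod 3$ the *type* of phase $m$. *Blocks* are defined recursively. The only block of level $0$ is $[0,1]$. A block $B(k_1,\dots,k_{j-1})$ of level $j-1$ is divided as in Lemma 4.2 into *phases of level* $j$. Its phase number $3k+2$ is the block $B(k_1,\dots,k_{j-1},k)$ of level $j$.

Every sentence of first order arithmetic can be brought effectively into the form

$$\Phi:\qquad Q_1k_1\cdots Q_rk_r\quad\pi(k_1,\dots,k_r)\ne0, \tag{4.5}$$

where $\pi$ is an integer polynomial, the variables range over $\{0,1,\dots\}$, and $Q_1=\forall$. To do so, pass to prenex form, express the negation of the quantifier-free part as solvability of one polynomial equation, and add a dummy quantifier in front.

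Call $B(k_1,\dots,k_j)$ *true* if $Q_{j+1}k_{j+1}\cdots Q_rk_r\ \pi\ne0$ holds.

**Lemma 4.3.** *From (4.5) one can compute a polyhedron (4.1) such that:*

(i) *an exact path exists iff $\Phi$ is true;*

(ii) *if $\Phi$ is true and all its quantifiers are universal, there is a Lipschitz exact path;*

(iii) *paths with arbitrarily small defect always exist.*

*Proof.* We pass a positive number, called the demand, from blocks to subblocks. An existential block must pass a positive demand to some subblock, and a universal block to every subblock. A block of level $r$ can accept a positive demand only if $\pi\ne0$.

*Step 1: The constraints.* Let $\mu(k)$ be the vector of all monomials in $k=(k_1,\dots,k_r)$ of degree at most $\max(0,2\deg\pi)$. There are an integer vector $c$ and integer matrices $U_j$ with

$$c\cdot\mu(k)=\pi(k)^2,\qquad U_j\mu(k)=\mu(k+e_j).$$

Choose a rational $\kappa\in(0,1/2]$ such that each $\kappa U_j$ has norm at most $1/2$ with respect to the maximum norm. Put $U_{j,2}:=U_j$ and $U_{j,0}:=U_{j,1}:=Id$.

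For $j=1,\dots,r$ and $i$ modulo $3$, the state variables are the clock variables $s^j_i,v^j_i$, vectors $R^j_i$ of the size of $\mu$, and scalars $q_i^j$ and $\sigma_j$. In addition there are the demands $d_0,\dots,d_r$. We also use auxiliary variables $b_i^j\ge0$ with

$$b^j_0+b^j_1+b^j_2=b_2^{j-1},\qquad b^0_2:=1 .$$

Let $M:=2^{r+3}$. All state variables and their derivatives are confined to $[-M,M]$, except that **no lower bound is imposed on $\dot\sigma_j$**. We require $d_j\ge0$, $\sigma_j\ge0$ and the following conditions.

**(a)** If $b_2^{j-1}=1$, then $s^j,v^j,b^j$ satisfy (4.3).

**(b)** If $j\ge2$ and $b_2^{j-1}=0$, then, with $(S,W):=(s_2^{j-1},v_2^{j-1})$,

$$(s^j_0,v^j_0)=(S/4,\,W/2),\qquad(s^j_1,v^j_1)=(S/8,\,-W/8),\qquad(s^j_2,v^j_2)=0,$$

$$(R_0^j,q_0^j)=(R_2^{j-1},d_{j-1}),\qquad(R^j_1,q_1^j)=(R_2^j,q_2^j)=0 .$$

**(c)** If $b_i^j=1$, then

$$(R^j_{i+2},q^j_{i+2})=0,\qquad\dot R^j_{i+1}+\kappa U_{j,i}\dot R^j_i=0,\qquad\dot q^j_{i+1}+\kappa\dot q^j_i=0 .$$

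**(d)** If $b_0^j=1$, then $d_j=0$.

**(e)** For $Q_j=\exists$: if $b^j_1=1$, then $\dot d_{j-1}+\dot d_j=0$. If $b_0^j=1$ or $b_2^j=1$, then $\dot d_{j-1}=0$.

**(f)** For $Q_j=\forall$: if $b_0^j=1$, then $\sigma_j=\kappa q_1^j$. If $b_1^j=1$, then $\dot d_j=\sigma_j$.

**(g)** If $b_2^r=1$, then $d_r\le c\cdot R_2^r$.

Initially, $(s^1,v^1)$ is given by (4.4) with $\ell=1/2$, while $R_0^1=\mu(0)$ and $q_0^1=d_0=1/2$. All other state variables start at zero.

Each conclusion above is a conjunction of affine inequalities $G\ge0$ that do not involve any $\dot\sigma_j$. Let $C$ be a rational bound for $|G|$ on the prescribed ranges. We encode "if $b=1$, then $G\ge0$" by $G\ge-C(1-b)$, and "if $b=0$, then $G\ge0$" by $G\ge-Cb$. These linear inequalities have the intended meaning whenever $b\in\{0,1\}$.

Eliminating the auxiliary variables gives a computable rational polyhedron in the state variables and their derivatives. It is the sum of a polytope and the rays on which one $\dot\sigma_j$ decreases.

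To match the definition of a path, adjoin a variable $\tau\in[0,1]$ with $\dot\tau=1$ and $\tau(0)=0$. Then replace each original state variable $X$ other than the $\sigma_j$ by $X-X(0)+M\tau$. Under this affine change, solutions correspond to exact paths. We continue in the original variables.

*Step 2: What every solution satisfies.* We claim that $b_i^j$ is a.e. the indicator function of the phases of level $j$ and type $i$. For $j=1$ this is Lemma 4.2.

Assume the claim for $j-1\ge1$. Outside the blocks of level $j-1$ we have $b^j=0$. Such a block, say of length $L$, is immediately preceded by a phase in which (b) applies. At its left end $(S,W)=(4L^2,-8L)$. By continuity, (b) yields (4.4) with $\ell=L/2$. Now (a) and Lemma 4.2 give the claim for $j$. In particular, all of (a)–(g) have their intended meaning.

Consider a phase of level $j$ and type $i$. The vector $R^j_{i+1}$ vanishes at its start and $R_i^j$ vanishes at its end. This follows from (b) and (c) on the adjacent intervals, or from the initial values. Hence (c) gives

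$$R^j_{i+1}(\text{end})=\kappa U_{j,i}R^j_i(\text{start}),\qquad\text{and likewise}\qquad q^j_{i+1}(\text{end})=\kappa q^j_i(\text{start}).$$

Together with (b), this shows that at the left end of $B(k_1,\dots,k_r)$

$$c\cdot R^r_2=\kappa^{\sum_j(3k_j+2)}\,\pi(k)^2 . \tag{4.6}$$

*Step 3: A solution implies $\Phi$.* The *demand* of a block of level $j$ is the value of $d_j$ at its left end. We show by downward induction that a block with positive demand is true. For level $r$ this follows from (g) and (4.6).

Let $B$ have level $j-1$ and demand $\delta>0$. Denote its subblocks by $B_k$ and their demands by $\delta_k$.

If $Q_j=\exists$, then $j\ge2$, and $d_{j-1}$ vanishes at the right end of $B$ by (d). Conditions (d) and (e) give $\delta=\sum_k\delta_k$. So some $B_k$ is true.

If $Q_j=\forall$, then $\sigma_j=\kappa^{3k+2}\delta>0$ at the start of phase $3k+1$. By (d) and (f), $\delta_k$ is the integral of $\sigma_j$ over this phase. Since $\sigma_j$ is continuous and nonnegative, $\delta_k>0$. So all $B_k$ are true.

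The block $[0,1]$ has demand $1/2$. Hence $\Phi$ is true.

*Step 4: $\Phi$ implies a solution.* Define the clocks by Lemma 4.2 and (b). Let $R^j$ be affine on each phase of level $j$, with the end values found in Step 2, and define it by (b) elsewhere.

These definitions fit together continuously. Indeed, at the right end of a block of level $j-1\ge1$, the variables $s^j,v^j,R^j$ tend to zero, and $S,W,R_2^{j-1}$ vanish. On a phase of level $j$, the maximum norm of $R^j$ is at most $2^j$ times the length of the phase. The clock variables and their derivatives are bounded by $8$. Thus the bound $M$ is respected.

For a block $B$ of level $j$ we now find $\delta_B\in[0,|B|/2]$, positive if $B$ is true, with the following property. For every $\delta\in[0,\delta_B]$, the variables $d_j,\dots,d_r$ and $q^{j'},\sigma_{j'}$ with $j'>j$ can be defined on $B$, in accordance with the constraints, so that:

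- at the left end, $d_j=\delta$, also $q_0^{j+1}=\delta$ if $j<r$, and the other variables vanish;
- at the right end, all of them vanish;
- the $d$'s and $q$'s have Lipschitz constant $1$;
- each $\sigma$ is a sum of tent functions with nonoverlapping supports and ascending slopes at most $1$.

The last property makes each $\sigma$ absolutely continuous, because the total variations of its tents are summable.

If $B$ is false, take $\delta_B=0$ and let these variables vanish. If $B$ is true and has level $r$, let $\delta_B$ be the minimum of $|B|/2$ and the number (4.6), and take $d_r$ affine.

Now let $B$ be true and of level $j-1$. Take $q^j$ affine on each phase, with the end values from Step 2. Its slopes are at most $2\delta/|B|\le1$. On the subblocks $B_k$ use the induction hypothesis. On the remaining phases put $q_0^{j+1}=d_j$, and let the other variables of the list with index greater than $j$ vanish. It remains to specify $d_{j-1}$, $\sigma_j$, and $d_j$ on phases of type $1$.

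*Case $Q_j=\exists$.* Choose a true subblock $B_k$, and put $\delta_B:=\delta_{B_k}$ and $\sigma_j:=0$. During phase $3k+1$, let $d_j$ rise affinely from $0$ to $\delta$ while $d_{j-1}$ falls from $\delta$ to $0$. Keep $d_{j-1}$ constant before and after this phase. On all other phases of type $1$ put $d_j=0$.

*Case $Q_j=\forall$.* Put $\delta_B:=|B|/2$ and take $d_{j-1}$ affine on $B$. During phase $3k$, the function $\sigma_j=\kappa q_1^j$ rises to $\kappa^{3k+2}\delta$. In phase $3k+1$, let it fall affinely to zero so quickly that its integral over this phase is at most the positive number $\delta_{B_k}$. Keep it zero until phase $3k+3$. Define $d_j$ by (f).

This completes the induction. Since $Q_1=\forall$, the demand $1/2$ is admissible for $[0,1]$. This proves (i).

*Step 5: The remaining assertions.* Suppose $\Phi$ is true and all its quantifiers are universal. Let each tent descend during the whole of phase $3k+1$. Then all slopes of $\sigma_j$ are bounded by $1$, and the demands satisfy

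$$\delta_k=\kappa^{3k+2}\delta\,|B_k|\le\min\big(\kappa^{3k+2}\delta,\ |B_k|/2\big).$$

Since $\pi(k)^2\ge1$, formula (4.6) shows that (g) holds. This proves (ii).

For (iii), use the universal construction on $[0,1]$ with $\delta=1/2$, and let the descending parts of the tents have total area at most $\eta$. However, put $d_1\equiv0$, and use demand zero on all blocks of level $1$. The only violated condition is $\dot d_1=\sigma_1$ on the phases of level $1$ and type $1$. Adding $\zeta=\sigma_1$ to $\dot d_1$ on these phases repairs it and affects no other condition. The defect is therefore at most $\eta$. □

Combining these lemmas gives the second main result.

**Theorem 4.1.** *There is an algorithm that assigns to each sentence $\Phi$ of first order arithmetic an instance of Problem 1 and a step control $u^0$ with values in $\{-1,0,1\}^n$. The instance has $h=3$, $\varphi_0=0$, $f(x)=-x_1$, rational matrices and a rational piecewise polynomial target. The dimension $n$ depends on $\Phi$. Moreover:*

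(i) *the target is locally attainable and $u^0$ is optimal;*

(ii) *an integrable multiplier exists iff $\Phi$ is true;*

(iii) *if $\Phi$ has the form $\forall k_1\cdots\forall k_r\ \pi(k)\ne0$, a multiplier of class $L_\infty$ exists iff $\Phi$ is true.*

*Proof.* Bring $\Phi$ into the form (4.5), and take Problem 3 for the polyhedron of Lemma 4.3. Assertion (i) follows from Lemma 4.1(i), (iii) and Lemma 4.3(iii). Assertions (ii) and (iii) follow from Lemma 2.1, Lemma 4.1(ii) and Lemma 4.3(i), (ii). □

**Corollary 4.1.** *Consider rational instances of Problem 1, of arbitrary dimension, with a locally attainable target and a given optimal step control.*

(i) *No formula of first order arithmetic, applied to the code of such an instance, holds exactly when an integrable multiplier exists.*

(ii) *No algorithm decides for these instances whether an adjoint function in $L_\infty$ exists, that is, whether the conclusion of [6, Theorem 4.3] holds.*

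*Proof.* A formula as in (i) would define arithmetical truth within arithmetic, contrary to Tarski's theorem [18]. An algorithm as in (ii) would decide whether an integer polynomial has a zero in the natural numbers, contrary to Matiyasevich's theorem [15]. □

**Remark 4.1.** The universal quantifiers rest on the difference between functions and measures. An integrable multiplier lets $\sigma_j$ fall arbitrarily fast, so the demand passed on can be arbitrarily small but not zero. An atom would let $\sigma_j$ jump and cancel the demand.

**Remark 4.2.** Our results concern a given performance index. They do not address the conjecture at the end of [6], which asks for the existence of some index without a regular multiplier. We also leave open whether Theorem 3.1(ii) has a scalar analogue.

## References

1. T. S. Angell and A. Kirsch, On the necessary conditions for optimal control of retarded systems, *Appl. Math. Optim.*, 22, 117–145 (1990).
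2. E. Asarin and O. Maler, Achilles and the tortoise climbing up the arithmetical hierarchy, *J. Computer Syst. Sci.*, 57, 389–398 (1998).
3. H. T. Banks and G. A. Kent, Control of functional differential equations of retarded and neutral type to target sets in function space, *SIAM J. Control*, 10, 567–593 (1972).
4. J. Becerril and K. Cortez, Nondegeneracy conditions for control problems with nonregular mixed constraints, arXiv:2608.13834 (2026).
5. P. Bettiol, A. Bressan and R. Vinter, On trajectories satisfying a state constraint: $W^{1,1}$ estimates and counterexamples, *SIAM J. Control Optim.*, 48, 4664–4679 (2010).
6. F. Colonius, A penalty function proof of a Lagrange multiplier theorem with application to linear delay systems, *Appl. Math. Optim.*, 7, 309–334 (1981).
7. F. Colonius, Stable and regular reachability for relaxed hereditary differential systems, *SIAM J. Control Optim.*, 20, 675–694 (1982).
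8. F. Colonius, The maximum principle for relaxed hereditary differential systems with function space end condition, *SIAM J. Control Optim.*, 20, 695–712 (1982).
9. M. Dantam and A. Pouly, On the decidability of reachability in continuous time linear time-invariant systems, in: *Hybrid Systems: Computation and Control*, ACM, 2021.
10. A. V. Dmitruk and N. P. Osmolovskii, Local minimum principle for an optimal control problem with a nonregular mixed constraint, arXiv:2202.01707 (2022).
11. N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto and J. Worrell, On the decidability of reachability in linear time-invariant systems, in: *Hybrid Systems: Computation and Control*, ACM, 2019.
12. W. W. Hager, Lipschitz continuity for constrained processes, *SIAM J. Control Optim.*, 17, 321–338 (1979).
13. A. S. Kechris, *Classical Descriptive Set Theory*, Springer-Verlag, New York, 1995.
14. S. Kurcyusz, On the existence and non-existence of Lagrange multipliers in Banach spaces, *J. Optim. Th. Appl.*, 20, 81–110 (1976).
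15. Yu. V. Matiyasevich, *Hilbert's Tenth Problem*, MIT Press, Cambridge, Mass., 1993.
16. J.-J. Moreau, Proximité et dualité dans un espace hilbertien, *Bull. Soc. Math. France*, 93, 273–299 (1965).
17. H. Robbins, Junction phenomena for optimal control with state-variable inequality constraints of third order, *J. Optim. Th. Appl.*, 31, 85–99 (1980).
18. H. Rogers, *Theory of Recursive Functions and Effective Computability*, McGraw-Hill, New York, 1967.
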